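# SHORT RECURRENCES FOR RESTRICTED STARTING VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The Faber–Manteuffel theorem identifies the matrices for which Arnoldi's method has a short recurrence for every starting vector. Indefinitely preconditioned augmented matrices are nonnormal, yet they have a three-term recurrence on large subspaces. We determine how far this can go, for complex matrices and vectors in exact arithmetic. Let $A$ have minimal polynomial of degree $d$. Suppose that an $(s+2)$-term recurrence holds on a subspace of codimension $c$ which lies in no proper invariant subspace. We prove that $A$ is normal($s$) if $d>2c+s+1$. If $s=1$ and $2d>3c+6$, then $A$ has augmented form, or is a linear combination of the identity and two orthogonal projectors, or has at least $d-c-1$ eigenspaces that are invariant under $A^*$. Both thresholds are sharp for $s=1$. For nonderogatory matrices, every irreducible family of cyclic vectors with an $(s+2)$-term recurrence, of dimension at least $s+2$, lies in a linear space of vectors with such a recurrence.

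*AMS subject classification:* 65F10, 65F25, 15A21.

*Key words:* Augmented systems, Arnoldi's method, short recurrences, Faber–Manteuffel theorem.

## 1 Introduction.

The cost of a minimum residual method depends largely on the length of the recurrence that generates an orthonormal Krylov basis. An instructive case is given by the matrices

$$A_\eta^\pm=\begin{bmatrix}\eta I&B^T\\ \pm B&0\end{bmatrix},\qquad \eta>0, \tag{1.1}$$

with $B\ne0$ real and $m\times n$. They result from definite or indefinite block diagonal preconditioning of an augmented system. Fischer, Ramage, Silvester and Wathen [6] chose the initial residual to have zero first block. They showed that the Arnoldi vectors then lie alternately in the two blocks, and that GMRES for $A_\eta^-$ reproduces the MINRES iterates for $A_\eta^+$.

Up to signs these Arnoldi vectors are those of Golub–Kahan bidiagonalisation [8], so the Hessenberg matrix of $A_\eta^-$ is tridiagonal. The same is true if the residual has zero second block. However, $A_\eta^-$ is not normal. Faber and Manteuffel [5] proved that, unless the minimal polynomial has very low degree, an $(s+2)$-term recurrence exists for *all* starting vectors only if $A$ is normal($s$), that is, $A^*=q(A)$ with $\deg q\le s$. A cheap choice of initial guess has therefore evaded their theorem.

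In this paper we ask how many starting vectors can evade it, and which matrices allow this. In the nonderogatory case, the cyclic vectors that do so fill at most about half of the dimensions. For three-term recurrences, and apart from families made up almost entirely of eigenvectors, only two kinds of matrix get beyond about one third. The first is

$$A=\begin{bmatrix}aI&\beta B^*\\ B&\delta I\end{bmatrix},\qquad \text{starting vectors in the first block}, \tag{1.2}$$

up to unitary similarity. This includes (1.1) with its blocks in either order. The second is

$$A=\alpha P+\beta Q+\gamma I,\qquad \text{starting vectors in the range of } P, \tag{1.3}$$

where $P$ and $Q$ are orthogonal projectors. All scalars may be complex.

The Faber–Manteuffel theorem has been clarified and reproved in [4, 12, 13]. Other ways around it use multiple recurrences [1, 2] or, for augmented matrices, a different inner product [3, 6, 11]. These approaches are designed for arbitrary starting vectors. Special initial guesses are exploited for constraint preconditioning in [15]. The existence of a single vector giving a tridiagonal matrix is closely related to the unitary tridiagonalisation problem [7, 14]. We know of no earlier bound or classification for the range between one starting vector and all of them. The device of passing by continuity to starting vectors in an invariant subspace comes from [5].

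Section 2 collects definitions and elementary facts. In Section 3 we show that large families of good starting vectors are linear, and we bound their dimension. The Faber–Manteuffel theorem is recovered as the case of codimension zero. Section 4 contains the classification.

## 2 Basic properties.

Let $A\in\mathbf C^{N\times N}$ have minimal polynomial of degree $d$, and fix an integer $s\ge1$. We use the Euclidean inner product; any other is covered by a change of basis. Put

$$K_j(v)=\operatorname{span}\{v,Av,\dots,A^{j-1}v\},\qquad K(v)=K_N(v).$$

The *grade* of $v$ is $\dim K(v)$, and $v$ is *cyclic* if its grade is $N$. Cyclic vectors exist exactly when $A$ is nonderogatory. Arnoldi's method gives an orthonormal basis $v_1,v_2,\dots$ of $K(v)$ and coefficients $h_{i,j}=v_i^*Av_j$. We call $v$ *$s$-short* if

$$h_{i,j}=0\qquad\text{for } i+s<j\le\dim K(v).$$

Thus 1-short vectors are those with a three-term recurrence. The property depends only on the restriction $A_v$ of $A$ to $K(v)$, and it is unchanged by shifting or scaling $A$.

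Since $\overline{h_{i,j}}=v_j^*A^*v_i$, the condition

$$A^*K_j(v)\subseteq K_{j+s}(v),\qquad j=1,2,\dots, \tag{2.1}$$

implies that $v$ is $s$-short. For cyclic $v$ it is also necessary, and it is equivalent to

$$\operatorname{rank}\,[\,v,\ Av,\ \dots,\ A^{j+s-1}v,\ A^*A^{j-1}v\,]\le j+s,\qquad 1\le j<N-s. \tag{2.2}$$

LEMMA 2.1. *The starting vectors in (1.2) and (1.3) are 1-short.*

PROOF. Put $x_1=v$. For (1.2), obtain $x_2,x_3,\dots$ by applying $B$ and $B^*$ alternately, moving between the two blocks. For (1.3), apply $Q$ and $P$ alternately. In both cases $Ax_j$ and $A^*x_j$ are combinations of $x_j$ and $x_{j+1}$, with coefficients of period two in $j$. If the coefficient of $x_{j+1}$ in $Ax_j$ is never zero, then $K_j(v)=\operatorname{span}\{x_1,\dots,x_j\}$ and (2.1) holds. Otherwise $v$ has grade at most two. □

We call a subspace $\mathcal W$ *generating* if it lies in no proper invariant subspace of $A$. This can always be arranged by restricting $A$. Almost every vector in a generating subspace has grade $d$, because the others lie in the kernels of $p(A)$ for the finitely many proper monic divisors $p$ of the minimal polynomial.

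LEMMA 2.2. *Let $\mathcal W$ be generating, and let $\Omega\subseteq\mathcal W$ not be a null set. If $y^*Mx=0$ whenever $x,y\in K(v)$ and $v\in\Omega$, then $M=0$.*

PROOF. The form $(A^iv)^*MA^jv$ vanishes on $\Omega$, hence on $\mathcal W$. By polarisation, $(A^iu)^*MA^jv=0$ for all $u,v\in\mathcal W$. The vectors $A^jv$ span $\mathbf C^N$. □

A subspace *reduces* $A$ if it is invariant under both $A$ and $A^*$. Suppose that $A$ is nonderogatory. The matrices commuting with $A$ and $A^*$ are then polynomials in $A$, so they form a commutative algebra closed under adjoints. This algebra is spanned by orthogonal projectors

$$P_1,\dots,P_b,\qquad P_1+\dots+P_b=I,$$

whose ranges $\mathcal H_i$ are the minimal reducing subspaces. From now on the *blocks* of $A$ are its restrictions $A_i$ to these subspaces, and $n_i$ denotes the order of $A_i$.

Different blocks have disjoint spectra. A matrix commuting with $A_i$ and $A_i^*$ is scalar, so a normal block has order one. If $v$ is cyclic, then $P_iv$ is cyclic for $A_i$, and we define the $b$-dimensional space

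$$\mathcal W(v)=\operatorname{span}\{P_1v,\dots,P_bv\}.$$

## 3 Starting vectors with short recurrences.

For nonderogatory $A$, let $\Sigma$ be the closure of the set of cyclic $s$-short vectors. The conditions (2.2) are homogeneous polynomial equations in $v$, and cyclicity is the nonvanishing of a polynomial. Hence $\Sigma$ is a complex algebraic cone, possibly empty. All its points satisfy (2.2), and cyclic vectors are dense in each of its irreducible components.

We use the affine dimension theorem [10, Proposition I.7.1] in the following form: if $V$ is an irreducible affine variety and $\mathcal Z$ is a hyperplane, then every component of $V\cap\mathcal Z$ has dimension at least $\dim V-1$.

LEMMA 3.1. *Let $A$ be nonderogatory, and let $U\subseteq\Sigma$ be an irreducible variety of dimension at least $s+1$. Then the smallest invariant subspace $\mathcal R$ containing $U$ reduces $A$.*

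PROOF. We may assume that $r=\dim\mathcal R<N$. A nonderogatory matrix has finitely many invariant subspaces. Since $U$ is irreducible, $K(u)=\mathcal R$ for a dense set of $u\in U$. For these vectors $u,\dots,A^{r-1}u$ are independent, so (2.2) gives

$$A^*A^{j-1}u\in\mathcal R,\qquad 1\le j\le r-s.$$

By continuity and linearity this holds for all $u\in\mathcal L_1=\operatorname{span}U$. Thus $A^*\mathcal L_{r-s}\subseteq\mathcal R$, where $\mathcal L_{j+1}=\mathcal L_j+A\mathcal L_j$. The spaces $\mathcal L_j$ increase strictly until they reach $\mathcal R$, and $\dim\mathcal L_1\ge s+1$. Therefore $\mathcal L_{r-s}=\mathcal R$. □

THEOREM 3.2. *Let $A$ be nonderogatory.*

(i) *If $v$ is cyclic and $s$-short, then $\mathcal W(v)$ lies in $\Sigma$ and consists of $s$-short vectors.*

(ii) *If $V$ is an irreducible component of $\Sigma$ and $\dim V\ge s+2$, then $V=\mathcal W(v)$ for every cyclic $v\in V$.*

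PROOF. Any $X=\sum t_iP_i$ commutes with $A$ and $A^*$, so (2.1) passes from $v$ to $Xv$. The vector $Xv$ is cyclic when $X$ is invertible. This proves (i).

For (ii), the closure of the set of all $Xu$ with $u\in V$ is irreducible, contains $V$ and lies in $\Sigma$. It therefore equals $V$. In particular $\mathcal W(v)\subseteq V$, and $P_iV=V\cap\mathcal H_i$ is a closed irreducible cone. It remains to show that each $P_iV$ is a line.

Suppose that $\dim P_iV\ge2$. Let $\lambda$ be an eigenvalue of $A_i$, and let $\mathcal Z$ be the range of $A-\lambda I$. This is an invariant hyperplane which does not contain $\mathcal H_i$. By the dimension theorem, $P_iV\cap\mathcal Z$ contains a vector $u\ne0$, and a component $U$ of $V\cap\mathcal Z$ through $u$ has dimension at least $s+1$.

Lemma 3.1 now gives a reducing subspace $\mathcal R$ with $u\in\mathcal R\subseteq\mathcal Z$. Then $\mathcal R\cap\mathcal H_i$ is a nonzero reducing subspace properly contained in $\mathcal H_i$, which contradicts minimality. □

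Thus $\dim\Sigma\le\max\{b,s+1\}$. If $b\ge s+2$, then $\Sigma$ is a finite union of linear spaces. To bound the dimension, we count blocks.

LEMMA 3.3. *Let $A$ not be normal($s$), and let $v$ be cyclic and $s$-short. Write $A^*v=q(A)v$ with $\deg q\le s$, and put $E=A^*-q(A)$. Let $\kappa\ge1$ be the least integer with $EA^\kappa v\ne0$. Then at most $\kappa+s$ blocks have order one. There is at least one other block, and every other block has order at least $\kappa+1$.*

PROOF. The integer $\kappa$ exists because $E\ne0$ and $v$ is cyclic. By (2.1),

$$EA^\kappa v=f(A)v,\qquad f\ne0,\quad \deg f\le\kappa+s. \tag{3.1}$$

If $n_i\le\kappa$, then $\mathcal H_i=P_iK_\kappa(v)$, so $E$ vanishes on $\mathcal H_i$. The block is then normal and has order one. Applying $P_i$ to (3.1) shows that its eigenvalue is a zero of $f$. Hence there are at most $\kappa+s$ such blocks. They cannot be all the blocks, since $E\neq0$. □

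THEOREM 3.4.

(i) *If $A$ is nonderogatory and not normal($s$), then $\dim\Sigma\le (N+s+1)/2$.*

(ii) *Let $A$ be arbitrary, and let $\mathcal W$ be a generating subspace of codimension $c$ consisting of $s$-short vectors. If $d>2c+s+1$, then $A$ is normal($s$).*

PROOF. If $\Sigma$ is nonempty, Lemma 3.3 gives

$$2b-N=\sum_i(2-n_i)\le(\kappa+s)+(1-\kappa)=s+1. \tag{3.2}$$

A component of $\Sigma$ has dimension $b$ or dimension at most $\min\{N,s+1\}$. This proves (i).

For (ii), take $v\in\mathcal W$ of grade $d$. The space $\mathcal W\cap K(v)$ has dimension at least $d-c>(d+s+1)/2$, and the cyclic vectors of $A_v$ are dense in it. By (i), $A_v^*=q(A_v)$ with $\deg q\le s$.

It follows that $A$ has $d>s$ distinct eigenvalues. The conditions $q(\lambda)=\bar\lambda$ at these eigenvalues determine $q$ independently of $v$. Now apply Lemma 2.2 with $M=A^*-q(A)$. □

The last column of the Hessenberg matrix is not needed to generate the basis, and the Faber–Manteuffel theorem places no condition on it; see [13]. Omitting it costs one unit in our bound.

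COROLLARY 3.5. *Let $\mathcal W$ be a generating subspace of codimension $c$. Suppose that $h_{i,j}=0$ for $i+s<j\le d-1$ whenever the starting vector lies in $\mathcal W$ and has grade $d$. If $d>2c+s+2$, then $A$ is normal($s$).*

PROOF. As in the preceding proof, it suffices to treat nonderogatory $A$. With $w=\dim\mathcal W$ we have $2w\ge N+s+3$, and so $w\ge s+3$. By continuity of the Arnoldi vectors, every noncyclic vector in $\mathcal W$ is $s$-short.

For each eigenvalue $\lambda$, put $\mathcal W_\lambda=\mathcal W\cap\operatorname{range}(A-\lambda I)$. This is a hyperplane in $\mathcal W$, and it generates an invariant subspace $\mathcal R_\lambda$ of dimension less than $N$. Since $2(w-1)>\dim\mathcal R_\lambda+s+1$, Theorem 3.4(i) shows that $A$ restricted to $\mathcal R_\lambda$ is normal($s$), with polynomial $q_\lambda$ say.

In particular, $A$ has at least $w-1$ distinct eigenvalues. The intersection of all the $\mathcal W_\lambda$ therefore has dimension at most $N-w+1<w-2$. So at least three of these hyperplanes are distinct.

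If $\mathcal W_\lambda\ne\mathcal W_\mu$, then $\mathcal R_\lambda$ is not contained in the range of $A-\mu I$, and hence it contains the whole generalised eigenspace of $\mu$. Any two generalised eigenspaces thus lie in a common $\mathcal R_\lambda$. They are consequently one-dimensional and orthogonal, so $A$ is normal.

Finally, $\dim(\mathcal R_\lambda\cap\mathcal R_\mu)\ge w-2\ge s+1$. Hence $q_\lambda$ and $q_\mu$ agree at $s+1$ points, and all these polynomials coincide. □

The case $c=0$ is the necessity part of the Faber–Manteuffel theorem. We close the section with two examples that test the constants.

EXAMPLE 3.6. Let $N=pM$ with $p,M\ge2$, and put

$$A=L+\mathrm iR,\qquad L=\sum_{j=1}^{N-1}g_jg_j^T,\qquad R=\sum_{t=1}^{M-1}g_{pt}g_{pt}^T,\qquad g_j=e_j-e_{j+1}.$$

This is the Laplacian of a path in which every $p$th edge has weight $1+\mathrm i$. It is unreduced tridiagonal, so $e_1$ is cyclic and 1-short.

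The matrix $L$ has simple eigenvalues. Its eigenvectors $x_k$, $0\le k<N$, have entries $\cos((j-\frac12)k\pi/N)$, and

$$x_k^TRx_l=4\sin\frac{k\pi}{2N}\,\sin\frac{l\pi}{2N}\,\sum_{t=1}^{M-1}\sin\frac{tk\pi}{M}\,\sin\frac{tl\pi}{M}.$$

This is nonzero exactly when $M\nmid k$ and $l\equiv\pm k \pmod{2M}$. A subspace reduces $A$ exactly when it is invariant under $L$ and $R$. Hence $A$ has $p$ blocks of order one and $M-1$ blocks of order $p$, and $\dim\mathcal W(e_1)=M+p-1$.

For $p=2$ we obtain a nonnormal matrix with $c=M-1$ and $d=2c+2$. Theorem 3.4 is therefore sharp for $s=1$, and the coefficient of $c$ is optimal for every $s$.

EXAMPLE 3.7. Let $A=J+\mathrm ie_Ne_N^T$, where $J$ is real symmetric unreduced tridiagonal and $N\ge s+2$. Any reducing subspace or its orthogonal complement contains $e_N$, which is cyclic for $J$. Thus $b=1$.

If $v\in\operatorname{span}\{e_1,\dots,e_{s+1}\}$, then $K_j(v)\perp e_N$ for $j<N-s$, so $A^*$ and $A$ agree on these spaces. Every such $v$ is therefore $s$-short. The dimension $s+2$ in Theorem 3.2 cannot be lowered.

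## 4 Relation to augmented matrices.

We now take $s=1$ and identify the matrices that come near the bound. We keep the notation $q,E,\kappa,f$ of Lemma 3.3. Let $b_1$ and $b_2$ be the numbers of blocks of orders one and two, and let $\omega_i$ be the characteristic polynomial of $A_i$.

LEMMA 4.1. *Let $v$ be cyclic and 1-short, let $b>N/3+2$, and suppose that at least two blocks have order greater than one. Then $\kappa=1$ and $b_1\le2$. All other blocks have order two and a common trace $\tau$.*

PROOF. We have $7\le3b-N=\sum_i(3-n_i)$. If $\kappa\ge2$, Lemma 3.3 bounds this sum by $2(\kappa+1)+2(2-\kappa)=6$. Hence $\kappa=1$, and

$$b_1\le2,\qquad 2b_1+b_2\ge7,\qquad b_1+b_2\ge5,\qquad b_2\ge3.$$

Let $Y=A^*A-AA^*$. By (2.1), $YA^jv=y_j(A)v$ with $\deg y_j\le j+2$. Since $Yv=EAv$, we may take $y_0=f$. Every $y_j$ vanishes at the eigenvalues of the blocks of order one.

On a block of order two with trace $\tau_i$, the matrix $A^2-\tau_iA$ is scalar. Commuting it with $A^*$ gives $YA=(\tau_iI-A)Y$ on that block, whence

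$$y_j\equiv(\tau_i-z)^jf\pmod{\omega_i}. \tag{4.1}$$

Here $f\not\equiv0\pmod{\omega_i}$, because the block is not normal.

The polynomials $y_0y_2-y_1^2$ and $y_0y_3-y_1y_2$ have degree at most 7. They have at least $2b_1+2b_2\ge10$ zeros, counted with multiplicity, so both vanish identically. With $\phi=y_1/f$ we obtain $y_3=\phi^3f$. Since $\deg f\le2$, the rational function $\phi$ has no finite pole. Since $\deg y_3\le5$, it is a polynomial of degree at most one.

As $b_2\ge3$, some quadratic $\omega_i$ is coprime to $f$. For that block (4.1) gives $\phi=\tau-z$, where $\tau=\tau_i$. For every block of order two we then have $(\tau-\tau_i)f\equiv0\pmod{\omega_i}$, so $\tau_i=\tau$.

It remains to exclude larger blocks. Let $C$ be the commutator of $A^*$ and $A^2-\tau A$. It vanishes on all blocks of order at most two. Thus $CA^jv=p(A)v$, where $p$ has degree at most $j+3$ and at least $b_1+2b_2$ zeros. Consequently $C$ vanishes on $K_k(v)$ for $k=b_1+2b_2-3$, and hence on every block of order at most $k$. On such a block $A^2-\tau A$ is scalar, so its order is at most two.

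A block of order greater than two would therefore have order at least $k+1$. This would give

$$3b-N\le2b_1+b_2+3-(k+1)=b_1-b_2+5\le4,$$

a contradiction. □

THEOREM 4.2. *Let $A$ be nonderogatory and $s=1$. Let $V$ be a component of $\Sigma$ with $\dim V>N/3+2$. Then $V$ is a linear space, and at least one of the following holds.*

(i) *At most one block has order greater than one. Thus $V$ is spanned by common eigenvectors of $A$ and $A^*$ together with at most one further vector.*

(ii) *$A$ has the form (1.2), and $V$ is the space of starting vectors given there.*

(iii) *$A$ has the form (1.3), and $V$ is the range of $P$.*

PROOF. By Theorem 3.2, $V=\mathcal W(v)$ and $b>N/3+2$. Suppose that (i) fails, so that Lemma 4.1 applies. Write $q(z)=\bar\beta z+q_0$. In the Arnoldi basis generated by $P_iv$, the identity $A^*P_iv=q(A)P_iv$ shows that each block of order two has the form

$$A_i=\begin{bmatrix}a_i&\beta\sigma_i\\ \sigma_i&\tau-a_i\end{bmatrix},\qquad \sigma_i>0,\qquad \bar a_i=q(a_i). \tag{4.2}$$

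For a block of order one, let $a_i$ be its eigenvalue and put $\sigma_i=0$. Again $\bar a_i=q(a_i)$. If all the $a_i$ are equal, we have (ii).

Otherwise, shift and scale $A$ so that two of the $a_i$ are $0$ and $1$. This does not affect conclusion (iii). Now $q(z)=z$, $\beta=1$, and all $a_i$ are real. Also $\rho=\operatorname{Im}\tau\ne0$, because the blocks (4.2) are not normal. If $P$ is the orthogonal projector onto $V$, then

$$E=A^*-A=-2\mathrm i\rho(I-P),\qquad EAP_iv=-2\mathrm i\rho(A-a_iI)P_iv.$$

Put $g=f/(-2\mathrm i\rho)$, and let $\theta$ be its coefficient of $z^2$. By (3.1), $g\equiv z-a_i\pmod{\omega_i}$ for every block. For blocks of order two this means

$$g=z-a_i+\theta\omega_i. \tag{4.3}$$

Hence $g(a_i)=-\theta\sigma_i^2$ for blocks of either order.

If $\theta=0$, then $g$ has degree one and vanishes at both $0$ and $1$, which is impossible. So $g/\theta$ is a monic quadratic. It is real at $0$ and $1$, and therefore has real coefficients. It is negative at some $a_i$, and therefore has real zeros $\xi_1<\xi_2$. Thus

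$$\sigma_i^2=(a_i-\xi_1)(\xi_2-a_i)\qquad\text{for all } i.$$

It follows that

$$Q_i=\frac1{\xi_2-\xi_1}\begin{bmatrix}a_i-\xi_1&\sigma_i\\ \sigma_i&\xi_2-a_i\end{bmatrix}$$

is an orthogonal projector. For a block of order one take only the leading entry, which is $0$ or $1$. If $Q$ is the direct sum of the $Q_i$, then

$$A=(\xi_2-\xi_1)Q+\xi_1P+(\tau-\xi_2)(I-P).$$

This is (iii). □

The matrices (1.1) are usually derogatory, so we extend the result to that case.

COROLLARY 4.3. *Let $A$ be arbitrary, and let $\mathcal W$ be a generating subspace of codimension $c$ consisting of 1-short vectors. Suppose that $2d>3c+6$. Then either at least $d-c-1$ distinct eigenspaces reduce $A$, or $A$ has the form (1.2) or (1.3) with $\mathcal W$ contained in the corresponding space of starting vectors.*

PROOF. Put $w=d-c$, so that $3w\ge d+7$. Let $v\in\mathcal W$ have grade $d$. By Theorem 3.2 applied to $A_v$, the space $\mathcal W\cap K(v)$, of dimension at least $w$, lies in $\mathcal W(v)$. Theorem 4.2 therefore applies to $A_v$.

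The blocks of $A_v$ partition the eigenvalues of $A$. Some partition occurs for a set $\Omega$ of vectors $v$ which is not a null set. Let $P_i$ now denote the spectral projectors of $A$ for this partition. Lemma 2.2 with $M=P_j^*P_i$, $i\ne j$, shows that their ranges are orthogonal. Each block of order one thus gives a reducing eigenspace of $A$, and case (i) gives the first alternative.

Otherwise the description (4.2) holds for all $v\in\Omega$. The $\omega_i$ are independent of $v$, and we show that the same is true of $a_i$, $\sigma_i$ and $\beta$.

By (3.2), $2w\le d+2$, so $w\ge5$. Consider the Hermitian forms $F_i(u)=\|P_iu\|^2$ on $\mathcal W$. For fixed $v\in\Omega$ and $u=\sum t_iP_iv\in\mathcal W\cap K(v)$, they are positive multiples of $|t_i|^2$. At least five of the coordinates $t_i$ are linearly independent on this space, and $b_1\le2$. Hence there are three blocks of order two, numbered $1,2,3$, whose forms $F_i$ are pairwise nonproportional. These forms are pairwise coprime as polynomials in $u$ and $\bar u$, since a nonzero positive semidefinite form is irreducible unless it is $|l(u)|^2$ with $l$ linear.

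On the blocks of order two the numbers $\nu_i=\omega_i(0)$ are distinct. For each $v\in\Omega$, the $a_i$ are an affine function of the $\nu_i$: either they are all equal, or this follows from (4.3). Therefore

$$(\nu_2-\nu_3)a_1+(\nu_3-\nu_1)a_2+(\nu_1-\nu_2)a_3=0,\qquad a_i=\frac{v^*P_iAv}{F_i(v)}.$$

This holds on $\Omega$, and so is an identity of rational functions. The denominators are coprime, so each divides its numerator. Hence $a_1,a_2,a_3$ are constant, and then so are all the $a_i$.

Next, $\beta\sigma_i^2=-\omega_i(a_i)$ is constant. Also $\beta\ne0$, since otherwise all the blocks (4.2) would have the same spectrum. So the ratio of $\sigma_1^2$ to $\sigma_2^2$ is constant, where

$$\sigma_i^2=\|(A-a_iI)P_iv\|^2/F_i(v).$$

Coprimality makes $\sigma_1$ constant, and hence also $\beta$ and every $\sigma_i$.

For a block of order two we now have $u^*(A-a_iI)u=0$ and $\|(A-a_iI)u\|=\sigma_i\|u\|$ for all $u\in P_i\mathcal W$. By polarisation, $(A-a_iI)/\sigma_i$ maps $P_i\mathcal W$ isometrically onto a subspace orthogonal to $P_i\mathcal W$. Since $\mathcal W$ is generating and $\omega_i(A)P_i=0$, these two subspaces span the range of $P_i$, and $A$ acts there as $A_i\otimes I$. Thus $A$ arises from $A_v$ by repeating blocks, which preserves both (1.2) and (1.3). □

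The threshold is exact. In Example 3.6 with $p=3$ and $M\ge3$ we have $b=N/3+2$ and $2d=3c+6$. At least two blocks have order three, and only $3<d-c-1$ eigenspaces reduce $A$. Matrices of the forms (1.2) and (1.3) split into blocks of order at most two, by the singular value decomposition and by the two-subspace decomposition [9] respectively. So none of the alternatives holds. The same example with $M=2$ and large $p$ shows that alternative (i) cannot be omitted.

We return finally to $A_\eta^-$. Suppose that $B$ has rank $m$, with $2\le m<n$, and distinct singular values. Then $d=2m+1$, and the vectors with zero second part form a generating subspace of codimension $m$. Thus $d=2c+1$, within one of the largest value possible for any matrix that is not normal(1).

The two kinds of initial residual used in [6] are also essentially the only good ones. The space splits orthogonally into the eigenspace of $\eta$ and $m$ invariant planes, one for each singular value $\sigma$. Suppose that $v$ is 1-short and that $K(v)$ contains all these planes. Then $K(v)$ reduces $A=A_\eta^-$, so $(A^T-q_1A-q_0I)v=0$ for some $q_0,q_1$. Taking the determinant on each plane gives

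$$(1+q_1)^2\sigma^2=q_0\bigl(\eta(1-q_1)-q_0\bigr).$$

Two distinct values of $\sigma$ force $q_1=-1$. Hence $v$ is an eigenvector of $A+A^T=\operatorname{diag}(2\eta I,0)$, and one of its two parts vanishes.

## 5 Summary.

The Faber–Manteuffel theorem does not need all starting vectors. For a nonderogatory matrix, a family of cyclic vectors of dimension greater than $(N+s+1)/2$ is enough. For an arbitrary matrix, a generating subspace of codimension less than $(d-s-1)/2$ is enough. Indefinitely preconditioned augmented matrices show that one half is the right proportion. For three-term recurrences with $2d>3c+6$, the forms (1.2) and (1.3) are the only possibilities unless the matrix has at least $d-c-1$ reducing eigenspaces.

We have not determined the best additive constant for $s\ge2$, nor described the single large block allowed in Theorem 4.2(i). The results for derogatory matrices use complex starting vectors.
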